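# Online Portfolio Selection with Regret Logarithmic in Price Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\rho$ be the largest ratio ever reached between the prices of two of $n$ stocks. In Cover's frictionless model with positive prices, we give a parameter-free portfolio algorithm with two guarantees.

1. **Worst case.** Its regret against the best constant rebalanced portfolio is $O(n\log 2\rho)$, whatever the number of rounds $T$ and the quadratic variation $Q$. It also retains Cover's $O(n\log T)$ bound. For fixed $n$ and $\rho$, the regret tends to $-\infty$ linearly in $Q$. In particular, on every continuous positive price path on $[0,1]$, the regret is bounded above uniformly over all trading frequencies.
2. **Average case.** Suppose that relative prices are stationary, ergodic and nonconstant, and that their largest ratio has tail $o(\lambda^{-(1-1/n)})$. Then the algorithm beats the best constant rebalanced portfolio at an exponential rate. The exponent $1-1/n$ cannot be lowered.

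For fixed $n$, we show that the minimax regret over an unbounded horizon is $\frac{(n-1)^2}{2n}\log\rho+O(\log\log\rho)$. We also give a linear-time algorithm with regret $O(\rho R\log n)$, where $R\le\rho^2$ is the largest ratio between two stocks' returns in a single round.

## 1 Introduction

Cover [Cov91] showed that an online investor can come within $O(n\log T)$ of the log-wealth of the best constant rebalanced portfolio (CRP). This is optimal in the worst case [OC98]. Hazan and Kale [HK15] objected that $T$ is a poor measure of difficulty: a market with constant returns should be easy, and trading more often on the same prices should do no harm. They replaced $T$ by the quadratic variation $Q$. They deduced that under geometric Brownian motion (GBM), regret does not grow with the trading frequency.

**What variation leaves open.** This conclusion needs $Q$ to stay bounded as the trading times are refined. That fails for paths rougher than Brownian motion and for prices that bounce between two quotes. Variation is also large in the standard example in favor of rebalancing, where one asset is cash and the other alternately doubles and halves. There $Q=\Theta(T)$, and Cover's algorithm has regret $\frac12\log T+O(1)$.

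**Dispersion in place of variation.** We show that variation alone cannot force large regret. The market must also drive the prices of different stocks far apart. As long as their ratios stay below $\rho$, the regret stays below $O(n\log 2\rho)$, and further variation only improves the bound. The ratio $\rho$ of a price path bounds that of every sample of it, so independence of the trading frequency needs no stochastic model.

The parameters $Q$ and $\rho$ are incomparable, and $\rho$ can be exponential in $T$. We therefore also allow for occasional excursions and for constant trends. Dividing the initial wealth between our algorithm and that of [HK15] gives the better of the two guarantees, up to an additive $\log 2$.

### 1.1 Techniques and Comparison to Earlier Work

Work after [HK15] has attained $O(n\log T)$ regret efficiently without a lower bound on returns [JOG22, Pre26]. It has also given bounds in terms of gradual variation, small losses and one-round return ratios [CYL+12, TLL23, PA25]. These bounds diverge on the doubling and halving example, where $\rho=2$. We know of no earlier bound on the regret in terms of $n$ and $\rho$ alone.

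Our starting point comes from stochastic portfolio theory. The log-wealth of a CRP is a function of the current prices plus a nonnegative rebalancing premium, and the same holds for portfolios generated by other concave functions [Fer02, PW16]. Fernholz, Karatzas and Ruf [FKR18] amplify such a premium by subtracting a constant from the generating function. Our *tilt* is a long-only variant of this device. It underweights the expensive stocks and, at a bounded one-time cost, earns a fixed extra fraction of the premium.

The new step is to let this extra fraction pay for learning. Missing the best CRP by a small fixed amount loses only a small fraction of its premium. The investor therefore needs to locate it only to a precision that depends on $\rho$, however long the game lasts.

Wong [Won15a] noted that the equal-weighted CRP may be beaten on a known compact set of relative prices. He proved that no other $C^1$ function of the current relative prices dominates it on all compact sets. Our algorithm uses the price history, and it dominates every CRP on every compact set, up to a constant depending on the set.

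Universal mixtures of functionally generated portfolios were studied in [Won15b, CSW19], with guarantees on asymptotic growth rates. For stationary markets, it is known that rebalancing produces growth [DES07] and that the optimal growth rate can be learned [Alg92]. We identify the tail exponent beyond which that rate must exceed the rate of every CRP.

### 1.2 The model and main results

**Portfolio selection.** There are $n\ge2$ stocks with prices $S_0,S_1,\ldots\in(0,\infty)^n$ and price relatives $r_t(i)=S_t(i)/S_{t-1}(i)$. The units are arbitrary. One may take $S_0=\mathbf 1$, so that prices are cumulative returns. In round $t$ the investor knows $S_0,\dots,S_{t-1}$ and picks $\pi_t$ in the simplex $\Delta_n$. Let $W(x)=\prod_{t\le T}x\cdot r_t$, and let $x^*$ maximize $W$ over $\Delta_n$. Then
$$\text{Regret}:=\log W(x^*)-\sum_{t\le T}\log(\pi_t\cdot r_t).$$

**Dispersion.** For a positive vector $v$ let $\operatorname{disp}(v)=\max_i v_i/\min_i v_i$. Put
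$$\rho_t=\operatorname{disp}(S_t),\qquad \rho=\max_{0\le t\le T}\rho_t,\qquad R=\max_{1\le t\le T}\operatorname{disp}(r_t).$$
Here $1/R$ is the market variability parameter of [HK15]. Since $\operatorname{disp}(r_t)\le\rho_{t-1}\rho_t$, we have $R\le\rho^2$. Let $N_\lambda$ count the times $0\le t\le T$ with $\rho_t>\lambda$, and let $\alpha=1-1/n$.

The rebalancing premium of $x$, its bounded version, and the total of the latter are
$$\gamma_t(x)=\log(x\cdot r_t)-x\cdot\log r_t,\qquad g_t(x)=1-e^{-\gamma_t(x)},\qquad B(x)=\sum_{t\le T}g_t(x).$$
All three are nonnegative.

**Theorem 1.** *There is a parameter-free algorithm such that, for every price sequence, every $T\ge1$ and every $\lambda\in\{2,4,8,\dots\}$,*
$$\text{Regret}\le O(n\log\lambda)+2N_\lambda-\frac{B(x^*)}{6\lambda^{\alpha}}.$$
*Its regret is also at most $(n-1)\log(T+1)+\log2$.*

Following [HK15], let $Q=\min_\mu\sum_t\|r_t-\mu\|^2$, computed after scaling each $r_t$ to have largest entry $1$.

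**Corollary 2.** *The same algorithm satisfies $\text{Regret}\le O(n\log2\rho)-Q/(96n^2\rho^4)$.*

**Optimality.** For $\rho\ge2$ and $R\ge1$, consider all price sequences of any length with $S_0=\mathbf 1$, $\operatorname{disp}(S_t)\le\rho$ and $\operatorname{disp}(r_t)\le R$. Let $V(n,\rho,R)$ be the least regret that can be guaranteed on all of them.

**Theorem 3.**

*(a) If $n\ge3$, $2\le R\le\rho$, and $\rho$ exceeds an absolute constant, then, with absolute implied constants,*
$$V(n,\rho,R)=\Theta\left(\log\binom{n+\lceil\rho R\rceil}{n}\right).$$

*(b) For fixed $n\ge2$ and $\rho\to\infty$, uniformly in $R\ge\rho$,*
$$V(n,\rho,R)=\frac{(n-1)^2}{2n}\log\rho+O(\log\log\rho).$$

Part (a) has the form of the classical bound $\log\binom{n+T-1}{n-1}$ of [CO96]. Thus an unbounded horizon costs as much as about $\rho R$ unrestricted rounds.

**Theorem 4.** *A deterministic parameter-free algorithm has regret $O(\rho R\log n)$ and uses $O(n)$ real-number operations per round.*

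Under the hypotheses of Theorem 3(a), this is optimal whenever $n\ge(\rho R)^2$.

**Trends.** Let $\rho_*=\inf_{\mu\in\mathbb R^n}\max_{0\le t\le T}\operatorname{disp}\big((S_t(i)e^{-t\mu_i})_i\big)$. A market with constant returns and $S_0=\mathbf1$ has $\rho_*=1$.

**Theorem 5.** *A parameter-free algorithm has regret $O(n\log2\rho_*)$ on every price sequence.*

Theorem 5 is proved in Appendix A. We make no efficiency claim for its algorithm. The average-case result is Theorem 9.

## 2 Bounding the Regret by the Dispersion of Prices

### 2.1 Preliminaries

Let $u$ be the uniform portfolio. Given $x\in\Delta_n$, put $z=r_t/(x\cdot r_t)$, so that $x\cdot z=1$. With $\psi(s)=s-1-\log s$,
$$\gamma_t(x)=\sum_ix_i\psi(z_i),\qquad\text{and we define}\qquad\chi_t(x)=\sum_ix_i(z_i-1)^2.$$
We use four elementary facts.

* **(F1)** $\log W(x)=x\cdot\log(S_T/S_0)+\sum_t\gamma_t(x)$.
* **(F2)** Both $\gamma_t$ and $g_t$ are concave and nonnegative on $\Delta_n$. Hence, if $y\in\Delta_n$ and $y\ge(1-\delta)x$ coordinatewise, then $\gamma_t(y)\ge(1-\delta)\gamma_t(x)$, and likewise for $g_t$. Also $1-e^{-s}\ge s/(1+s)$ for $s\ge0$.
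* **(F3)** Suppose $r_t$ has dispersion at most $R$ on the support of $x$. On that support $1/R\le z_i\le R$, so $\psi(z_i)\ge(z_i-1)^2/(2R)$. It follows that $\gamma_t\le\log R$, $\chi_t\le R$, $\gamma_t\ge\chi_t/(2R)$ and $g_t\ge\chi_t/(3R)$.
* **(F4)** Dividing the initial wealth among several strategies is again a strategy. It trails a strategy that received the fraction $p$ by at most $\log(1/p)$ in log-wealth.

Applying (F1) to $x^*$ and to $u$ gives
$$\sum_t\gamma_t(x^*)\ge\sum_t\gamma_t(u)-\log(\rho_0\rho_T).\tag{1}$$

All our upper bounds rest on the following lemma.

**Lemma 6 (Tilting).** *Let $H>0$, and let $x_t\in\Delta_n$ and $h_t\in[0,H]^n$ be determined before round $t$. Put*
$$z_t=\frac{r_t}{x_t\cdot r_t},\qquad a_t=x_t\cdot h_t,\qquad b_t=\sum_ix_t(i)h_t(i)z_t(i),\qquad d_t=a_{t+1}-b_t.$$
*Then $\pi_t(i)=x_t(i)\dfrac{2H-h_t(i)}{2H-a_t}$ is a portfolio, and*
$$(2H-a_t)(\pi_t\cdot r_t)=(2H-a_{t+1})(x_t\cdot r_t)\,e^{v_t},\tag{2}$$
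*where $v_t\ge-\log2$ and $v_t\ge\min\{d_t/3,d_t\}/H$. Consequently*
$$\sum_t\log(\pi_t\cdot r_t)\ge\sum_t\log(x_t\cdot r_t)+\sum_tv_t-\log2.$$

*Proof.* The left side of (2) equals $(2H-b_t)(x_t\cdot r_t)$, so $e^{v_t}=(2H-b_t)/(2H-a_{t+1})$. Both $a_{t+1}$ and $b_t$ lie in $[0,H]$, which gives $v_t\ge-\log2$.

If $d_t\ge0$, then $v_t\ge\log(1+d_t/2H)\ge d_t/3H$, because $d_t\le H$. If $d_t<0$, then $-v_t=\log(1+|d_t|/(2H-b_t))\le|d_t|/H$. The last claim follows by multiplying (2) over $t$. □

### 2.2 Algorithm and analysis

For a real $\lambda\ge2$ and $x\in\Delta_n$, set
$$H=\lambda^\alpha,\qquad Y_t(i)=\lambda^{x_i-\|x\|^2}\frac{S_{t-1}(i)}{\prod_jS_{t-1}(j)^{x_j}},\qquad h_t^{\lambda,x}(i)=\min\{H,Y_t(i)\}.$$
The *tilted CRP* $(\lambda,x)$ is the strategy of Lemma 6 with $x_t=x$ and $h_t=h_t^{\lambda,x}$. We score it by the concave function
$$\Phi^\lambda_t(x)=\sum_{s\le t}\Big(\log(x\cdot r_s)+\frac{g_s(x)}{3H}-\mathbf 1[\rho_s>\lambda]\Big).$$

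**Algorithm Tilted-Universal.** Give half of the initial wealth to Cover's algorithm with the uniform prior. In round $t$, invest the other account according to
$$\pi_t(i)\ \propto\ \sum_{\lambda=2^j,\ j\ge1}\frac1{j(j+1)}\int_{\Delta_n}x_i\Big(1-\frac{h_t^{\lambda,x}(i)}{2\lambda^\alpha}\Big)e^{\Phi^\lambda_{t-1}(x)}\,dx,\tag{3}$$
where $dx$ is the uniform probability measure.

*Proof of Theorem 1.* The first account gives the bound $(n-1)\log(T+1)+\log2$, by [CO96] and (F4).

For the second account, let $Z_{t-1}$ be the sum over $i$ of the right side of (3). Lemma 7 below shows that $\log(x\cdot r_t)+v_t\ge\Phi_t^\lambda(x)-\Phi_{t-1}^\lambda(x)$ for each tilted CRP. Integrating (2) therefore gives $Z_{t-1}(\pi_t\cdot r_t)\ge Z_t$. Since $Z_0\le1$, for each $\lambda=2^j$ we have
$$\prod_t\pi_t\cdot r_t\ \ge\ Z_T\ \ge\ \frac1{2j(j+1)}\int e^{\Phi_T^\lambda(y)}\,dy.$$

Let $\delta=1/(24\lambda^2)$. The set $(1-\delta)x^*+\delta\Delta_n$ has measure $\delta^{n-1}$. For $y$ in this set, Lemma 8 below and (F2) give
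$$\Phi^\lambda_T(y)\ge\log W(x^*)+\Big(\frac{1-\delta}{3H}-\frac1{12H}\Big)B(x^*)-2N_\lambda-1.$$
The coefficient of $B(x^*)$ is at least $1/(6H)$. Hence
$$\text{Regret}\le(n-1)\log(24\lambda^2)+\log\big(4j(j+1)\big)+2N_\lambda+1-\frac{B(x^*)}{6H}.\qquad\square$$

It remains to prove the two lemmas. The first bounds the gain from tilting, and the second bounds the loss from missing $x^*$.

**Lemma 7.** *The tilted CRP $(\lambda,x)$ has $v_t\ge g_t(x)/(3H)-\mathbf 1[\rho_t>\lambda]$. In particular, if $\rho\le\lambda$, its log-wealth is at least $\log W(x)+B(x)/(3H)-\log2$.*

*Proof.* If $\rho_t>\lambda$, then $v_t\ge-\log2\ge1/(3H)-1$, since $H\ge\sqrt2$.

Suppose $\rho_t\le\lambda$. Using $\|x\|^2\ge1/n$,
$$Y_{t+1}(i)\le\lambda^{x_i-\|x\|^2}\lambda^{1-x_i}\le H,$$
so $h_{t+1}=Y_{t+1}$. Since $\prod_iY_{t+1}(i)^{x_i}=1$, the AM-GM inequality gives $a_{t+1}\ge1$. Moreover,
$$h_t(i)z_t(i)\le Y_t(i)z_t(i)=Y_{t+1}(i)e^{-\gamma_t(x)}.$$
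Thus $d_t\ge a_{t+1}g_t(x)\ge g_t(x)$, and Lemma 6 applies. □

**Lemma 8.** *Let $\lambda\ge2$, $\delta=1/(24\lambda^2)$ and $y=(1-\delta)x+\delta w$, with $x,w\in\Delta_n$. Then*
$$\log W(y)\ge\log W(x)-\frac{B(x)}{12H}-N_\lambda-1.$$

*Proof.* Call round $t$ calm if $\rho_{t-1},\rho_t\le\lambda$. In a calm round, (F2) and (F3) give $\gamma_t(x)\le(1+2\log\lambda)g_t(x)\le2\lambda g_t(x)$. So
$$\log\frac{y\cdot r_t}{x\cdot r_t}=\delta(w-x)\cdot\log r_t+\gamma_t(y)-\gamma_t(x)\ge\delta(w-x)\cdot\log r_t-\frac{g_t(x)}{12H}.$$
The calm rounds form at most $N_\lambda+1$ runs. Over each run the terms $(w-x)\cdot\log r_t$ telescope to at least $-2\log\lambda$.

There are at most $2N_\lambda$ other rounds, and each contributes at least $\log(1-\delta)\ge-2\delta$. Finally, $\delta\big(2(N_\lambda+1)\log\lambda+4N_\lambda\big)\le N_\lambda+1$. □

*Proof of Corollary 2.* Take the power of two $\lambda\in(\rho,2\rho]$, so that $N_\lambda=0$. With $\max_ir_t(i)=1$, the two extreme coordinates give
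$$\chi_t(u)\ge\frac{(1-\min_ir_t(i))^2}{2n}\ge\frac{\|r_t-\mathbf1\|^2}{2n^2}.$$
By (F3), $\sum_t\gamma_t(u)\ge Q/(4n^2\rho^2)$. Then (F2) and (1) give
$$B(x^*)\ge\frac{\sum_t\gamma_t(x^*)}{1+2\log\rho}\ge\frac{Q}{8n^2\rho^3}-1.$$
Substitute this into Theorem 1. □

## 3 Implications for Trading Frequency and Stationary Markets

Let $S:[0,1]\to(0,\infty)^n$ be a path with $\sup_s\operatorname{disp}(S(s))=\rho<\infty$. Every continuous path qualifies. By Corollary 2, the regret is at most $O(n\log2\rho)$ for every finite set of trading times. If $Q$ diverges as the times are refined, the regret tends to $-\infty$.

Over long horizons the dispersion of a random market is usually unbounded. The term $N_\lambda$ in Theorem 1 handles this case.

**Theorem 9.** *Suppose the weights $S_t/\|S_t\|_1$ form a stationary ergodic process that is not almost surely constant in time.*

*(a) If $\Pr[\rho_0>\lambda]=o(\lambda^{-\alpha})$, then Tilted-Universal has $\limsup_T\text{Regret}/T<0$ almost surely.*

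*(b) For every $0<\alpha'<\alpha$ there is such a process, with $\Pr[\rho_0>\lambda]=O(\lambda^{-\alpha'})$, on which every algorithm has $\inf_T\text{Regret}>-\infty$ almost surely.*

The tail condition in (a) holds, for instance, if $\mathbf E\rho_0<\infty$. Part (b) is proved in Section 5.2.

*Proof of (a).* Put $\ell_t=\log(\rho_{t-1}\rho_t)$. This variable is integrable and bounds $\gamma_t(x)$ for all $x$. The mean $\bar\gamma=\mathbf E\gamma_1(u)$ is positive, because $\gamma_t(u)=0$ only when the weights do not move.

Choose $M$ with $\mathbf E[\ell_1\mathbf1[\ell_1>M]]\le\bar\gamma/2$. By (F2) and (1),
$$(1+M)B(x^*)\ge\sum_t\gamma_t(u)-\log(\rho_0\rho_T)-\sum_t\ell_t\mathbf1[\ell_t>M].$$
The ergodic theorem gives $(\log\rho_T)/T\to0$ and $\liminf_TB(x^*)/T\ge c:=\bar\gamma/(2+2M)$. Theorem 1 now shows, for every $\lambda=2^j$, that
$$\limsup_T\frac{\text{Regret}}T\le2\Pr[\rho_0>\lambda]-\frac c{6\lambda^\alpha}.$$
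The right side is negative for large $\lambda$. □

## 4 Faster Implementation

Tilted-Universal can be approximated in randomized polynomial time. Each integrand in (3) is the log-concave function $x_ie^{\Phi^\lambda_{t-1}(x)}$ times a factor in $[\frac12,1]$. Log-concave integration to relative error $\epsilon$, and sampling to total variation error $\epsilon$, take randomized polynomial time [LV06]. Together they estimate each integral to relative error $O(\epsilon)$.

Only $O(\log(2\rho t/\epsilon))$ values of $\lambda$ need separate treatment. Indeed $h_t^{\lambda,x}/\lambda^\alpha\le\rho\lambda^{-1/4}$, so every integral with $\lambda\ge(\rho t/\epsilon)^4$ equals Cover's up to a factor $1\pm O(\epsilon)$. Taking $\epsilon$ of order $t^{-2}$, with summable failure probabilities, adds $O(1)$ to the regret with high probability.

A much faster method is to tilt the exponentiated gradient algorithm of [HSSW98], run with a constant learning rate.

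**Algorithm Tilted-EG.** Given upper bounds $\rho$ and $R$, set $\eta=1/(16\rho R)$ and $x_1=u$. In round $t$:

1. Let $M_t=\big(\sum_ix_t(i)S_{t-1}(i)^{-\eta}\big)^{-1/\eta}$ and $h_t(i)=(S_{t-1}(i)/M_t)^{1-\eta}$.
2. Play $\pi_t(i)\propto x_t(i)\,(2\rho-h_t(i))$.
3. With $z_t=r_t/(x_t\cdot r_t)$, set $x_{t+1}(i)=x_t(i)e^{\eta(z_t(i)-1)}/Z_t$, where $Z_t$ normalizes.

*Proof of Theorem 4.* First suppose the given bounds are valid, and write $\chi_t=\chi_t(x_t)$. Since $e^s\le1+s+s^2$ for $s\le1$, we have $\log Z_t\le\eta^2\chi_t$. Using $x_{T+1}(i)\le1$,
$$\sum_t\log\frac{x^*\cdot r_t}{x_t\cdot r_t}\le\max_i\sum_t(z_t(i)-1)\le\frac{\log n}\eta+\eta\sum_t\chi_t.\tag{4}$$
We show that the tilt pays for the last sum.

The number $M_t$ is a power mean of the prices. Hence $h_t\le\rho$, and monotonicity of power means gives $a_t=x_t\cdot h_t\ge1$.

Fix $t$ and let $p_i=x_t(i)(S_{t-1}(i)/M_t)^{-\eta}$. This is a probability vector with $p\ge\rho^{-\eta}x_t\ge\frac{15}{16}x_t$. Define $\tau$ by $e^\tau=(x_t\cdot r_t)M_t/M_{t+1}$. Then
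$$\frac{S_t(i)}{M_{t+1}}=\frac{S_{t-1}(i)}{M_t}z_t(i)e^\tau,\qquad x_{t+1}(i)\Big(\frac{S_t(i)}{M_{t+1}}\Big)^{-\eta}=\frac{p_i\,e^{\eta\psi(z_t(i))-\eta\tau}}{Z_t}.\tag{5}$$
The second expression sums to $1$ over $i$. Jensen's inequality and (F3) yield
$$\tau\ge\sum_ip_i\psi(z_t(i))-\frac{\log Z_t}\eta\ge\frac{15\chi_t}{32R}-\eta\chi_t\ge\frac{13\chi_t}{32R}.$$
Multiply the two identities in (5), sum over $i$, and use $\psi\ge0$. This gives
$$a_{t+1}\ge\frac{e^{(1-\eta)\tau}}{Z_t}\,b_t\ge e^{\chi_t/(3R)}\,b_t,$$
because $\frac{15}{16}\cdot\frac{13}{32}-\frac1{256}>\frac13$. As $\chi_t\le R$, we obtain $d_t\ge1-e^{-\chi_t/(3R)}\ge\chi_t/(4R)$. Lemma 6 with $H=\rho$ gives $v_t\ge\chi_t/(12\rho R)\ge\eta\chi_t$. Together with (4),
$$\text{Regret}\le16\rho R\log n+\log2.$$

If the bounds are unknown, begin with guesses $\hat\rho=2\rho_0$ and $\hat R=2$. After a round that violates a guess, replace each violated guess by twice the observed value and restart. That round costs at most the logarithm of the updated $\hat R$. The product $\hat\rho\hat R$ at least doubles at each restart and never exceeds $4\rho R$. The total regret is thus a geometric sum of order $\rho R\log n$. □

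## 5 The Minimax Regret

### 5.1 Upper bounds

Both upper bounds divide the wealth evenly among finitely many tilted CRPs with $\lambda=\rho$. The first family comes from Maurey's sampling argument [Pis81].

**Lemma 10.** *Suppose every $r_t$ has dispersion at most $R$ on the support of $x$, and let $k\ge\max\{R,2\}$ be an integer. There is $y\in\Delta_n$, supported within the support of $x$, such that $ky\in\mathbb Z^n$ and*
$$\log W(y)+\frac4{k-1}\sum_t\chi_t(y)\ge\log W(x).$$

*Proof.* Draw $i_0,\dots,i_k$ independently from $x$, and let $y$ be the empirical distribution of $i_1,\dots,i_k$. Fix $t$, and put
$$\zeta_l=\frac{r_t(i_l)}{x\cdot r_t},\qquad m_l=\frac1k\sum_{l'\ne l}\zeta_{l'}.$$
Then $\mathbf E\zeta_l=1$ and $m_0=(y\cdot r_t)/(x\cdot r_t)$. By independence and exchangeability,
$$\mathbf E[-\log m_0]\le\mathbf E\frac{1-m_0}{m_0}=\mathbf E\frac{\zeta_0-\zeta_1}{m_0}=\frac1{2k}\mathbf E\frac{(\zeta_0-\zeta_1)^2}{m_0m_1}.$$
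Since $k\ge R$, we have $m_2\le2m_0$ and $m_2\le2m_1$. The right side is therefore at most $\frac2k\mathbf E[(\zeta_0-\zeta_1)^2/m_2^2]$.

Writing an empirical variance as a sum over pairs gives
$$\mathbf E\chi_t(y)=\frac{k-1}{2k}\,\mathbf E\frac{(\zeta_1-\zeta_2)^2}{m_0^2}.$$
Hence $\mathbf E[-\log m_0]\le\frac4{k-1}\mathbf E\chi_t(y)$. Sum over $t$ and choose an outcome at least as good as the average. □

*Upper bound in Theorem 3(a).* By Lemma 7 and (F3), the tilted CRP $(\rho,y)$ has log-wealth at least
$$\log W(y)+\frac1{9\rho R}\sum_t\chi_t(y)-\log2.$$
Apply Lemma 10 to $x^*$ with $k=\lceil36\rho R\rceil+1$. By (F4),
$$V\le\log\binom{n+k-1}{k}+\log2=O\left(\log\binom{n+\lceil\rho R\rceil}n\right).\qquad\square$$

*Upper bound in Theorem 3(b).* Let $H=\rho^\alpha$, $\delta=1/(24\rho^2)$, $\theta=1/(18\sqrt H)$ and $x=(1-\delta)x^*+\delta u$.

Round each ratio $x_i/x_n\in[\delta/n,n/\delta]$ randomly, preserving its mean, to an adjacent integer power of $1+\theta$. Call the resulting vector $w$. Reweight its law in proportion to $\|w\|_1$, and put $y=w/\|w\|_1$. Under the new law $\mathbf Ey=x$, and always $|y_i/x_i-1|\le3\theta$. Moreover, $y$ belongs to a fixed set of $O(\sqrt H\log(n\rho))^{n-1}$ portfolios.

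Fix $t$ and let $z=r_t/(x\cdot r_t)$. The relative entropy of $x$ with respect to $(x_iz_i)_i$ is $\gamma_t(x)$. The Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ [BH79] therefore gives
$$|y\cdot z-1|\le3\theta\sum_ix_i|z_i-1|\le6\theta\sqrt{g_t(x)}\le\tfrac13.$$
Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac13$, we get $\mathbf E\log(y\cdot z)\ge-g_t(x)/(9H)$. By (F2), $g_t(y)\ge\frac56g_t(x)$. Consequently
$$\mathbf E\Big[\log W(y)+\frac{B(y)}{3H}\Big]\ge\log W(x)+\frac{B(x)}{6H}\ge\log W(x^*)-1.$$
The last step uses Lemma 8 and $B(x)\ge B(x^*)/2$. Lemma 7 and (F4) now give $V\le\frac{n-1}2\log H+O(\log\log\rho)$ for fixed $n$. □

### 5.2 Lower bounds

Our markets move one stock at a time, while all other price relatives equal $1$. There are two kinds of step.

* A *fair step* has two possible price relatives, with probabilities that make their mean $1$.
* A *forced step* has a deterministic price relative below $1$.

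An *episode* is a sequence of steps of one stock that ends when its price is half of its starting price. It opens with a fair step having outcomes $J\ge2$ and $\frac12$. The outcome $J$ has probability $q=1/(2J-1)$. A *cycle* consists of one episode for each stock, so it restores all relative prices. The market runs for $K$ cycles.

Let $P_0$ be the law of the resulting sequence $\omega$. For $x\in\Delta_n$, define the law $P_x$ by multiplying the probability of each fair outcome by $x\cdot r_t$. Put
$$\text{Loss}=-\sum_{t\text{ forced}}\log(x\cdot r_t),\qquad\text{so that}\qquad P_0(\omega)W(x)=P_x(\omega)e^{-\text{Loss}}.$$
All episodes below end almost surely. The next lemma adapts the usual normalized-likelihood argument, as in [OC98].

**Lemma 11.** *Suppose all sequences of the market obey the bounds $\rho$ and $R$. For any random portfolio $x$, with $\omega$ drawn from $P_x$,*
$$V(n,\rho,R)\ge I(x;\omega)-\mathbf E\,\text{Loss},$$
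*where $I$ denotes mutual information.*

*Proof.* The wealth of any algorithm is a nonnegative supermartingale under $P_0$. Suppose its regret never exceeds $v$, and let $\bar P$ be the marginal law of $\omega$. Then
$$e^v\ge\sum_\omega P_0(\omega)\max_yW(y)\ge\mathbf E\frac{P_x(\omega)e^{-\text{Loss}}}{\bar P(\omega)}.$$
Take logarithms and apply Jensen's inequality. □

Let $U_i$ count the episodes of stock $i$ that open upward. Given $x$, it is binomial with $K$ trials and success probability $q(1+x_i(J-1))$. Thus
$$\hat x_i=\frac{U_i/(Kq)-1}{J-1}$$
is an unbiased estimate of $x_i$. If $x_iJ\le2$, its variance is at most $18/(KJ)$. Gaussians maximize entropy for a given second moment. So if $x_i$ is also uniform on an interval of length $w$, then
$$I(x_i;\omega)\ge\log w-\tfrac12\log\frac{36\pi e}{KJ}\ge\tfrac12\log(KJw^2)-3.\tag{6}$$
We also use that the information about independent parameters is at least the sum of the informations about each. Write $L=\log\rho$.

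*Lower bound in Theorem 3(b).* Assume $L\ge\max\{n,6\}$. Take $J=2$ and $\beta=1+1/L$. Let $s$ be the price of the moving stock relative to the start of its episode.

After an upward opening, each fair step sends $s$ to $\beta s$ or to $\frac12$. Once $\beta s>\rho/2$, a forced step sends $s$ to $\frac12$ instead. Relative to the start of the cycle, all prices lie in $[\frac12,\frac\rho2]$. So both dispersions are at most $\rho$.

Draw $x_1,\dots,x_{n-1}$ independently and uniformly from $[\frac1n-\frac1{nL},\frac1n+\frac1{nL}]$, and let $x_n$ be the remaining weight. Every weight lies between $0$ and $\frac1n+\frac1L\le\frac23$.

Under $P_0$, an episode reaches its forced step with probability at most $4/\rho$. Getting there takes at most $L(L+1)$ steps of size $\beta$. Under $P_x$, the probability is therefore at most
$$\frac4\rho\cdot2\Big(1+\frac{x_i}L\Big)^{L(L+1)}=O(\rho^{-\alpha}).$$
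Each forced step loses at most $\log3$. With $K=\lceil\rho^\alpha\rceil$ we get $\mathbf E\,\text{Loss}=O(n)$. Lemma 11 and (6) give
$$V\ge\frac{n-1}2\log\frac{\rho^\alpha}{(nL)^2}-O(n).\qquad\square$$

*Proof of Theorem 9(b).* Run the preceding market forever under $P_u$, with a fixed $\beta>1$ and no forced steps. An episode reaches $s=2\beta^l$ with probability at most $(2/s)(1+(\beta-1)/n)^l$. This is $O(s^{-\alpha'})$ if $\beta$ is close enough to $1$.

The moving stock and the value $s$ form an irreducible Markov chain, which visits each state at most once per cycle. By the tail bound the chain is positive recurrent, and its stationary law has $\Pr[s>\lambda]=O(\lambda^{-\alpha'})$. Start it from that law. The weights are a function of the state, and $\rho_t\le2s$.

All steps are fair, so $\mathbf E[r_t(i)/(u\cdot r_t)\mid\text{past}]=1$ for all $i$. The wealth of any algorithm divided by $W(u)$ is then a nonnegative martingale, and so it is almost surely bounded. □

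*Lower bound in Theorem 3(a).* Put $k=\rho R$, and let $2^D$ be the largest power of two not exceeding $\rho/2$. We use portfolios whose weights are at most $1.2/m$, for an integer $m\ge3$ chosen below. Let $J$ be the largest power of two not exceeding $\min\{R,m,2^D\}$. Then $J\ge2$, $J\ge\min\{R,m\}/4$ and $x_iJ\le2$.

After an upward opening, $s$ doubles or halves by fair steps, except that at $s=2^D$ it is forced to halve. The bounds $\rho$ and $R$ hold.

We first bound the loss. Consider a stock of weight $p\le0.4$. Under $P_x$, its price doubles with probability $(1+p)/3$ in each fair step after the opening. Put $\varphi(p)=(2-p)/(1+p)\in[\frac87,2]$. These steps preserve the mean of $\varphi(p)^{\log_2s}$, while a forced step lowers this quantity by at least $\varphi(p)^D/8$.

An upward opening has probability at most $3/J$ and starts the quantity at a value at most $J$. So an episode has at most $24\varphi(p)^{-D}$ forced steps in expectation. Each loses $-\log(1-p/2)\le p$. Summing over stocks and cycles,
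$$\mathbf E\,\text{Loss}\le24K/\sigma,\qquad\text{where }\sigma=\varphi(1.2/m)^D.\tag{7}$$
Always $\sigma\ge(8/7)^D\ge(\rho/4)^{1/6}$. Since $\varphi(p)\ge2e^{-2p}$, we also have $\sigma=\Omega(\rho)$ when $m\ge L$.

Let $c>0$ be a small absolute constant. We distinguish two cases.

*Case 1: $n<2ck$.* Take $m=n$ and $K=\lceil n\sigma\rceil$. Pair the stocks and give each pair the weights $(1\pm\xi)/n$, with independent $\xi$ uniform on $[-\frac15,\frac15]$. An unpaired stock gets weight $1/n$. By Lemma 11, (6) and (7),
$$V\ge\lfloor n/2\rfloor\big(\tfrac12\log(\sigma J/n)-4\big)-48n.$$
If $n\ge\max\{L,R\}$, then $\sigma J/n=\Omega(k/n)$. Otherwise $J/n\ge1/(4L)$, so $\sigma J/n=\Omega(\rho^{1/7})=\Omega(k^{1/14})$. For small enough $c$, both cases give $V=\Omega(n\log(k/n))$. This is the required order, since $\binom{n+\lceil k\rceil}n\le(e(n+\lceil k\rceil)/n)^n$.

*Case 2: $n\ge2ck$.* Take $m=\lfloor ck\rfloor$, which is at least $\max\{3,L,R\}$ for large $\rho$. Form $m$ disjoint blocks of $M=\lfloor n/m\rfloor\ge2$ stocks. Independently in each block, give weight $1/m$ to a uniformly random stock.

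Bernstein's inequality gives
$$\Pr\Big[|\hat x_i-x_i|\ge\frac1{2m}\Big]\le2\exp\Big(-\frac{KJ}{120m^2}\Big).$$
Let $K=\lceil Cm^2(\log M)/J\rceil$ for a large absolute constant $C$. Then the chosen stock of any given block is identified with probability at least $0.95$. Fano's inequality gives $I(x;\omega)\ge\frac m2\log M$.

By (7), $\mathbf E\,\text{Loss}=O(m^2(\log M)/k)=O(cm\log M)$. For small enough $c$ we conclude that $V\ge\frac m4\log M$. This is the required order, since $\binom{n+\lceil k\rceil}n\le(e(1+n/k))^{\lceil k\rceil}$. □

## 6 Conclusions

Bounded price ratios suffice for bounded regret, at any horizon and any trading frequency. A small tilt against expensive stocks earns an extra share of the rebalancing premium, and this share covers the cost of learning the best portfolio. The lower bounds show how a market can resist: it must occasionally inflate one price and then crash it.

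**Open questions.** Can the constant of Theorem 3(b), or the trend bound of Theorem 5, be attained in time polynomial in $n$ and the logarithm of the dispersion? What is the order of $V(n,\rho,R)$ for large $n$ when $\rho<R\le\rho^2$? Does bounded regret survive when both the investor and the CRP pay transaction costs?

## References

[Alg92] P. Algoet. Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability*, 20, 1992.

[BH79] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47, 1979.

[CO96] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

[Cov91] T. Cover. Universal portfolios. *Mathematical Finance*, 1, 1991.

[CSW19] C. Cuchiero, W. Schachermayer, and T.-K. L. Wong. Cover's universal portfolio, stochastic portfolio theory and the numéraire portfolio. *Mathematical Finance*, 29, 2019.

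[CYL+12] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

[DES07] M. Dempster, I. Evstigneev, and K. Schenk-Hoppé. Volatility-induced financial growth. *Quantitative Finance*, 7, 2007.

[Fer02] E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

[FKR18] E. R. Fernholz, I. Karatzas, and J. Ruf. Volatility and arbitrage. *Annals of Applied Probability*, 28, 2018.

[HK15] E. Hazan and S. Kale. An online portfolio selection algorithm with regret logarithmic in price variation. *Mathematical Finance*, 25, 2015.

[HSSW98] D. Helmbold, R. Schapire, Y. Singer, and M. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8, 1998.

[JOG22] R. Jézéquel, D. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

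[LV06] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

[OC98] E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23, 1998.

[PA25] S. R. Putta and S. Agrawal. Data dependent regret bounds for online portfolio selection with predicted returns. In *ALT*, 2025.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[Pre26] Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. Preprint, arXiv:2612.38058, 2026.

[PW16] S. Pal and T.-K. L. Wong. The geometry of relative arbitrage. *Mathematics and Financial Economics*, 10, 2016.

[TLL23] C.-E. Tsai, Y.-T. Lin, and Y.-H. Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. In *NeurIPS*, 2023.

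[Won15a] T.-K. L. Wong. Optimization of relative arbitrage. *Annals of Finance*, 11, 2015.

[Won15b] T.-K. L. Wong. Universal portfolios in stochastic portfolio theory. arXiv:1510.02808, 2015.

## A Proof of the Bound for Trending Markets

*Proof of Theorem 5.* Give the fraction $1/(j(j+1))$ of the wealth to a strategy tuned to $\lambda=2^j$. By (F4), it suffices to obtain regret $O(n\log\lambda)$ when $\rho_*<\lambda$. In this proof put $L=\log\lambda$ and $R=\lambda^4$. Fix a trend $\mu$ for which the detrended dispersion is at most $\lambda$.

Each $\log(r_t(i)/r_t(i'))$ is within $2L$ of $\mu_i-\mu_{i'}$. A stock with $\mu_i<\max_{i'}\mu_{i'}-2L$ is thus strictly beaten in every round by a stock of largest trend, and $x^*$ does not hold it. Hence every $r_t$ has dispersion at most $R$ on the support of $x^*$.

Let $x$ be supported within the support of $x^*$, and put $D_t(i)=\log S_t(i)-x\cdot\log S_t$. Then
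$$|D_t(i)-t(\mu_i-x\cdot\mu)|\le L.$$
Let $U=\{i:\mu_i\ge x\cdot\mu\}$, $A=3R(1+8L)$ and $H=A\lambda^2$. Define
$$E_t(i)=\begin{cases}\max_{s\le t}D_s(i),&i\in U,\\ \min_{s\le t}D_s(i),&i\notin U,\end{cases}\qquad h_{t+1}(i)=\begin{cases}e^{D_t(i)-E_t(i)},&i\in U,\\ Ae^{D_t(i)-E_t(i)},&i\notin U.\end{cases}$$
We have $|D_t(i)-E_t(i)|\le2L$. So $h_{t+1}(i)$ lies in $[\lambda^{-2},1]$ for $i\in U$ and in $[A,H]$ otherwise. Apply Lemma 6 with $x_t=x$, truncating $h_t$ at $H$ so that the strategy is defined on all sequences. This strategy depends on $\mu$ only through the set $U$.

Fix $t$ and a stock $i$ in the support of $x$. Write $\gamma=\gamma_t(x)$ and $\ell=|E_t(i)-E_{t-1}(i)|$. Both are at most $4L$, and
$$h_t(i)z_t(i)=h_{t+1}(i)\,e^{E_t(i)-E_{t-1}(i)-\gamma}.$$
Let $\kappa=\lambda^{-2}/(1+4L)$. For $i\in U$,
$$h_{t+1}(i)-h_t(i)z_t(i)\ge\lambda^{-2}(1-e^{-\gamma})-(e^\ell-1)\ge\kappa\gamma-R\ell.$$
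For $i\notin U$, the same difference is at least $A(1-e^{-\gamma-\ell})\ge3R(\gamma+\ell)$.

Let $\ell_t^+$ and $\ell_t^-$ be the $x$-weighted sums of $\ell$ over $U$ and over its complement. Then $d_t\ge\kappa\gamma_t(x)+3R\ell_t^--R\ell_t^+$. The function $\min\{d/3,d\}$ is increasing and superadditive, so
$$Hv_t\ge\frac\kappa3\gamma_t(x)-R(\ell_t^+-\ell_t^-).$$
Since $x\cdot D_t=0$ for all $t$, we have
$$\sum_t(\ell_t^+-\ell_t^-)=x\cdot(E_T-E_0)=x\cdot(E_T-D_T)\le2L.$$
Using $2RL\le H$ and (F3), the strategy has log-wealth at least
$$\log W(x)+\frac{\kappa}{6HR}\sum_t\chi_t(x)-2.$$

Apply Lemma 10 to $x^*$ with $k=\lceil24HR/\kappa\rceil+1=\lambda^{O(1)}$. For some pair $(x,U)$ with $kx\in\mathbb Z^n$, the strategy has log-wealth at least $\log W(x^*)-2$. There are at most $2^n(k+1)^n$ such pairs. Dividing the wealth evenly among them gives regret $O(n\log\lambda)$. □
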